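**Research Note**

Claude

*Autonomous unpublished manuscript*

# Linear-space versionspaces from a single invariant

## Abstract

Sablon, De Raedt and Bruynooghe showed that a maximally specific and a maximally general consistent concept can be maintained incrementally in space linear in the number of lower- and upperbounds. Their setting is a partially ordered language whose generalization and specialization operators are complete and have bounded branching. We give a simpler proof in the same setting, with the same space and time bounds. It uses one loop and one invariant: every consistent concept generalizes some entry of a stack. The entries need not be consistent, maximally specific or distinct. The proof also applies to the original algorithm. A short additional argument lists the boundary sets $\mathcal S$ and $\mathcal G$ in linear space, with a bound on the number of coverage tests in which the size of the search space is no longer squared.

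*Keywords:* Concept learning; Versionspaces; Depth-first search

## 1. Introduction

The concepts consistent with a set of examples can be described by the set $\mathcal S$ of maximally specific ones and the set $\mathcal G$ of maximally general ones [7]. These sets may be exponentially large [1]. The Iterative Versionspace algorithm (ITVS) of Sablon, De Raedt and Bruynooghe [11] avoids storing them. For complete operators with bounded branching, it keeps one $s\in\mathcal S$ and one $g\in\mathcal G$ up to date in *linear* space. An update that needs no backtracking takes linearly many coverage tests. Both sets can be recovered within a linear factor of the worst-case time bound of the Candidate Elimination algorithm.

Counting the concepts on a depth-first stack is easy. The substance of the result is that such a stack suffices, both to certify membership of $\mathcal S$ and to resume the search when new information arrives. In [11] this rests on keeping the stored alternatives consistent with specified parts of the data.

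We show that nothing needs to be known about the individual alternatives. It is enough that every consistent concept generalizes one of them. A consistent entry that generalizes no other entry is then maximally specific. The algorithm becomes a single loop that runs until its top entry has these two properties. Each of the time bounds of [11] follows by multiplying a number of iterations by the cost of one iteration.

Section 2 fixes terminology and assumptions, and Section 3 compares our argument with earlier work. Section 4 gives the algorithm and its correctness proof, and Section 5 an example. Section 6 proves the complexity results of [11], for our algorithm and for ITVS itself. Section 7, which is not needed for those results, improves the last of them.

## 2. Terminology

The language $\mathcal L$ is a set of *concepts*, partially ordered by $\preccurlyeq$, with least element $\bot$ and greatest element $\top$. It may be infinite and need not be a lattice. We say that $x$ *generalizes* $c$ if $c\preccurlyeq x$, and write $c\prec x$ if moreover $c\ne x$. $\mathit{Min}$ and $\mathit{Max}$ give the minimal and maximal elements of a set. As in [6], a *bound* is an element of $\mathcal L$ labelled with one of four types.

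**Definition 1.** A concept $c$ *satisfies*

1. a positive lowerbound $i$ if $i\preccurlyeq c$;
2. a negative upperbound $i$ if $\neg(c\preccurlyeq i)$;
3. a negative lowerbound $i$ if $\neg(i\preccurlyeq c)$;
4. a positive upperbound $i$ if $c\preccurlyeq i$.

Otherwise $c$ *violates* $i$. Types 1 and 2 are *s-bounds*, and types 3 and 4 are *g-bounds*.

By transitivity, satisfaction of an s-bound passes to more general concepts, and satisfaction of a g-bound to more specific ones. Bounds arrive one at a time. The collection $I$ received so far consists of $n_s$ s-bounds and $n_g$ g-bounds.

**Definition 2.** A concept is *consistent* if it satisfies all bounds in $I$. The versionspace $\mathcal{VS}$ is the set of consistent concepts. Its boundary sets are $\mathcal S=\mathit{Min}(\mathcal{VS})$ and $\mathcal G=\mathit{Max}(\mathcal{VS})$.

**Definition 3.** For a concept $c$ and a bound $i$,
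$$\mathtt{up}(c,i)=\mathit{Min}\{x\mid c\preccurlyeq x \text{ and } x \text{ satisfies } i\},$$
$$\mathtt{down}(c,i)=\mathit{Max}\{x\mid x\preccurlyeq c \text{ and } x \text{ satisfies } i\}.$$

These are the operators of [11] in uniform notation. If $c$ satisfies $i$, then $\mathtt{up}(c,i)=\{c\}$. If $c$ violates a g-bound $i$, then $\mathtt{up}(c,i)=\emptyset$. For the two types of s-bound, `up` is the operator `lub` or `msg` of [11]. In the same way `down` stands for `glb` and `mgs`.

Throughout we make the following two assumptions, both also used in [11].

- *Completeness.* If $c\preccurlyeq x$ and $x$ satisfies $i$, then $y\preccurlyeq x$ for some $y\in\mathtt{up}(c,i)$. The dual holds for `down`. This is automatic when $\mathcal L$ is finite.
- *Bounded branching.* There are $b_s,b_g\ge1$ such that `up` returns at most $b_s$ concepts and `down` at most $b_g$.

In [11], $b_s$ and $b_g$ are introduced as average numbers of accepted generalizations and specializations. The worst-case proofs there use them as upper bounds on the number produced in each step, and we define them accordingly.

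As in [11], the sizes of the two search spaces are
$$\bar s=1+b_s+\dots+b_s^{n_s},\qquad \bar g=1+b_g+\dots+b_g^{n_g}.$$
The cost model is also the same. The operators are primitives, time is the number of *coverage tests* (evaluations of $\preccurlyeq$), and space is the number of stored elements of $\mathcal L$.

Reversing $\preccurlyeq$ exchanges s-bounds with g-bounds, `up` with `down`, and $\mathcal S$ with $\mathcal G$. We therefore give the arguments for $\mathcal S$ only.

## 3. Motivation and related work

Mitchell's Candidate Elimination algorithm [7] and Mellish's extension to upperbounds [6] store all of $\mathcal S$ and $\mathcal G$. Smith and Rosenbloom [12] and Hirsh [2] avoid storing $\mathcal G$ for restricted languages. Hirsh, Mishra and Pitt [3] dispense with both sets and work directly on the data, which is efficient when the consistency problem of the language is tractable.

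The closest work is [11], and two ideas that we use come from it. One is to run two independent depth-first searches against the stored bounds. The other is to test maximal specificness by comparing a concept with the pending alternatives. ITVS is presented as eight procedures with three two-part invariants. Alternatives are grouped into choicepoints, each with an index recording which bounds they satisfy, and a pruning pass restores the invariants after every new bound. The maximality test is justified by reasoning about what later backtracking will generate, together with the optimality of a generalization operator. Our proof needs no indices, no pruning pass, no consistency invariants and no optimal operator. Its argument for maximality refers only to the current stack.

Invariants of the kind we use are familiar. The set $\mathcal S$ of [7] satisfies ours, and the open subproblems in branch and bound [5] satisfy an analogous one. Sablon's thesis [10] develops ITVS further. We know it only from its abstract, and the invariant may well be stated there. Our point is that this invariant suffices *alone*.

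When $\mathcal L$ is a power set and all bounds are negative upperbounds, computing $\mathcal S$ means listing the minimal transversals of a hypergraph. Kavvadias and Stavropoulos [4] and Murakami and Uno [8] do this depth-first in polynomial space. Their minimality tests ask whether a single vertex can be deleted. Our assumptions give no such test, since `up` only moves upwards.

## 4. Lazy versionspaces

We keep a stack of concepts, initially $\langle\bot\rangle$. Equal concepts in different positions count as different entries. There are two *moves*:

- *Drop:* delete an entry that generalizes another entry.
- *Replace:* delete an entry $c$ that violates some $i\in I$, and push the elements of $\mathtt{up}(c,i)$.

Algorithm 1 applies these moves to the top entry for as long as possible. The choice of $i$ and the order of pushing are arbitrary. The procedure `settle*` is the dual of `settle`.

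**Algorithm 1: Lazy versionspaces**

```
I := ∅;  W_s := ⟨⊥⟩;  W_g := ⟨⊤⟩
for each arriving bound do
    add it to I
    s := settle(W_s);  g := settle*(W_g)

procedure settle(W)
    while W is not empty do
        c := top entry of W
        if c generalizes another entry of W then drop c
        else if c violates some i ∈ I then replace c by up(c,i)
        else return c                          {c stays on W}
    return failure
```

**Lemma 4.** *After any sequence of moves and arrivals of bounds, every consistent concept generalizes some entry of the stack.*

*Proof.* Initially the entry $\bot$ serves for all concepts. An arrival only shrinks $\mathcal{VS}$. Suppose that $x$ is consistent and that a move deletes an entry $c\preccurlyeq x$. After a drop, some entry $e\preccurlyeq c\preccurlyeq x$ remains. After a replacement, completeness provides a new entry $y\preccurlyeq x$. $\square$

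This is the only invariant needed for correctness. Termination and all the bounds of Section 6 come from one count.

**Lemma 5.** *Suppose the stack starts as $\langle\bot\rangle$ and changes only by deletions and by replacements of its top entry. Then at most $\bar s$ entries are ever created, and at most $1+n_sb_s$ are present at any time.*

*Proof.* Call the entries that replace $c$ its children. The entries ever created form a tree with root $\bot$ and at most $b_s$ children per node. A replacement that produces children uses an s-bound, which these children and all their descendants satisfy. So no s-bound is used twice along a branch. The tree therefore has depth at most $n_s$, and at most $\bar s$ nodes.

Since only the top entry gets children, depth never decreases towards the top of the stack. Hence, when children of depth $d$ are pushed, no other entry of depth $d$ is present. The stack thus holds at most $b_s$ entries of each depth $1,\dots,n_s$. $\square$

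**Theorem 6.** *Every update in Algorithm 1 terminates. It yields $s\in\mathcal S$ and $g\in\mathcal G$ if $\mathcal{VS}\neq\emptyset$, and failure otherwise.*

*Proof.* Each iteration of `settle` returns or deletes an entry, so the loop ends by Lemma 5. If it fails, the stack is empty, and so is $\mathcal{VS}$ by Lemma 4.

If it returns $c$, then $c$ is consistent and generalizes no other entry. Let $x\preccurlyeq c$ be consistent. Lemma 4 gives an entry $e\preccurlyeq x\preccurlyeq c$. This entry can only be $c$ itself, so $x=c$. Hence $c\in\mathcal S$. $\square$

## 5. Example

Let $\mathcal L$ consist of the subsets of $\{p,q,r\}$, ordered by inclusion. We write $pq$ for $\{p,q\}$, and show stacks with the top on the right. Initially $W_s=\langle\emptyset\rangle$ and $W_g=\langle pqr\rangle$.

| New bound | Moves on $W_s$ | $s$ | $g$ |
|---|---|---|---|
| negative upperbound $r$ | $\langle\emptyset\rangle\to\langle p,q\rangle$ | $q$ | $pqr$ |
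| negative upperbound $q$ | $\langle p,q\rangle\to\langle p,qr,pq\rangle\to\langle p,qr\rangle$ | $qr$ | $pqr$ |
| negative lowerbound $r$ | $\langle p,qr\rangle\to\langle p\rangle$ | $p$ | $pq$ |

In the second row $pq$ is consistent, but it is dropped because it generalizes $p$. The drop is safe although $p$ has not yet been tested against any bound. In the third row $qr$ violates a g-bound and is replaced by no concepts at all, which exposes $p$. Backtracking thus needs no separate mechanism.

## 6. Complexity analysis

Theorems 7, 8 and 9 and Corollary 11 below give Theorems 12, 13 and 14 and Corollary 15 of [11], in that order. We assume $I\ne\emptyset$ and put
$$t_s=n_g+n_sb_s,\qquad t_g=n_s+n_gb_g .$$
An iteration of `settle` compares the top entry with at most $n_sb_s$ other entries and at most $n_s+n_g$ bounds. So *one iteration costs at most $2t_s$ tests*, and it calls `up` at most once. In particular the last iteration, which certifies $s\in\mathcal S$, takes a linear number of tests.

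**Theorem 7.** *Algorithm 1 uses space $O(n_sb_s+n_gb_g)$.*

*Proof.* It stores $n_s+n_g$ bounds and two stacks. By Lemma 5 the stacks have at most $1+n_sb_s$ and $1+n_gb_g$ entries. $\square$

An update *backtracks* if an entry that was beneath the top of its stack when the bound arrived becomes the top.

**Theorem 8.** *An update that does not backtrack takes time $O(n_g(b_s+b_g)+n_sb_s^2)$ for an s-bound, and $O(n_s(b_s+b_g)+n_gb_g^2)$ for a g-bound.*

*Proof.* Let $i$ be the new bound. The old $s$ satisfies all earlier bounds and generalizes no other entry. So the first iteration returns $s$ or replaces it by $\mathtt{up}(s,i)$. Any children of $s$ satisfy all s-bounds, and therefore get no children themselves. Thus `settle` makes at most $1+b_s$ iterations, and only one if $i$ is a g-bound. With the dual statement, an s-bound costs $O(b_st_s+t_g)$ and a g-bound costs $O(t_s+b_gt_g)$. These are the stated bounds. $\square$

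**Theorem 9.** *Processing all of $I$, including all backtracking and all intermediate values of $s$ and $g$, takes time $O(t_s\bar s+t_g\bar g)$.*

*Proof.* At most $\bar s$ iterations on $W_s$ delete an entry, and at most $n_s+n_g$ return. Their cost is at most $2t_s(\bar s+n_s+n_g)$. Since $n_sb_s\le\bar s$ and $n_g\le\bar g$,
$$t_s(n_s+n_g)=t_sn_s+n_g\,n_sb_s+n_g^2\le 2t_s\bar s+t_g\bar g .$$
Adding the dual bound finishes the proof. $\square$

The bound in [11] has a further term $n_sn_g(b_s+b_g)$, which the other two absorb.

To recover $\mathcal S$, we *scan* a copy of $W_s$: call `settle`, pop the concept it returns, and repeat until the stack is empty. The popped concepts are the *candidates*.

**Lemma 10.** *A scan takes at most $2t_s\bar s$ tests. It yields at most $\bar s$ candidates, all consistent and distinct. The minimal candidates are exactly the elements of $\mathcal S$.*

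*Proof.* Every iteration now leads to a deletion, so by Lemma 5 there are at most $\bar s$ iterations. Candidates are consistent because `settle` returned them. When $c$ is popped, no remaining entry is $\preccurlyeq c$. Every later entry generalizes one of these remaining entries, so $c$ does not recur.

By the proof of Lemma 4, every consistent concept generalizes an entry or an already popped candidate. At the end it therefore generalizes a candidate. A subset of $\mathcal{VS}$ with this property has the same minimal elements as $\mathcal{VS}$. $\square$

**Corollary 11.** *After any bound, $\mathcal S$ and $\mathcal G$ can be listed, and convergence detected, in time $O(t_s\bar s^2+t_g\bar g^2)$ and space $O(n_sb_s+n_gb_g)$.*

*Proof.* For each candidate $c$ of a scan, run a second scan, and output $c$ if the second scan yields no candidate $\prec c$. This takes at most $1+\bar s$ scans and two extra stacks. Convergence means that $\mathcal S$ and $\mathcal G$ are the same singleton, which can be checked as they are listed. $\square$

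The worst-case bound given in [11] for Candidate Elimination is $O((\bar s+\bar g)(b_s^{n_s}+b_g^{n_g}))$. For $b_s,b_g\ge2$ this is of order $(\bar s+\bar g)^2$, and Corollary 11 exceeds it by at most the linear factor $t_s+t_g$.

This completes the proof of the results of [11] for Algorithm 1. ITVS makes the same two moves, only earlier, so the same lemmas cover it. The procedure names below are those of [11].

**Proposition 12.** *Theorems 6–9 and Corollary 11 also hold for ITVS.*

*Proof.* Write the alternatives for $s$ as one stack, in the order in which ITVS resumes them, with $s$ on top. ITVS changes this stack in three ways.

- It deletes entries that violate a g-bound (in `prune_stack`, through `all_consistent`, or by abandoning $s$). These are replacements by the empty set.
- It replaces the top entry by its `lub` or `msg` with a violated s-bound.
- It deletes new entries that generalize older ones (`max_specific`). These are drops.

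So Lemmas 4 and 5 apply. This gives Theorem 7, and allows the scans of Corollary 11 to start from this stack.

ITVS compares an entry at most once with each bound, and compares it with older entries only when it is created. That is at most $2t_s$ tests per entry, which gives termination and Theorem 9. An s-bound that causes no backtracking creates at most $b_s$ entries. Apart from their tests, the new bound is compared only with $s$ and with the entries of the dual stack. The cost is $O(b_st_s+t_g)$, as in Theorem 8.

Finally, ITVS fails only on an empty stack. Otherwise the final $s$ has passed a test against every bound, except s-bounds that it satisfies by construction. Every other entry is either a sibling of $s$, hence incomparable with it, or an older entry against which `max_specific` tested it. So $s$ is consistent and generalizes no other entry, and the proof of Theorem 6 applies. $\square$

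## 7. Listing the boundary sets faster

A single scan does not suffice for Corollary 11. Had the first move of Section 5 produced $\langle q,p\rangle$, a scan after the second bound would yield $p$, $pq$ and $qr$, whereas $\mathcal S=\{p,qr\}$. The second scan can, however, be replaced by a search without dead ends. The work of such a search can be charged to the leaves it reaches, a standard device in enumeration [9]. Here different candidates reach almost disjoint sets of leaves.

**Theorem 13.** *After any bound, $\mathcal S$ and $\mathcal G$ can be listed without repetition in time $O(t_s\bar s+t_g\bar g)$ and space $O(n_sb_s+n_gb_g)$.*

*Proof.* Let $i_1,\dots,i_{n_s}$ be the s-bounds. A *path* is a sequence $\bot=x_0,x_1,\dots,x_k$ with $x_j\in\mathtt{up}(x_{j-1},i_j)$. Its *end* is $x_k$, and it is *full* if $k=n_s$. There are at most $b_s^{n_s}\le\bar s$ full paths, and their ends satisfy all s-bounds. Repeated use of completeness gives:

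$(\ast)$ If $x$ is consistent, every path with end $\preccurlyeq x$ extends to a full path with end $\preccurlyeq x$.

Run one scan. For each candidate $c$, traverse depth-first the paths with end $\preccurlyeq c$. Reject $c$ as soon as a full path with end $\ne c$ is found, and output $c$ if there is none.

If $c$ is rejected, the end found satisfies all s-bounds. It also satisfies all g-bounds, because it is $\prec c$. So $c\notin\mathcal S$. Conversely, if some $x\prec c$ is consistent, then $(\ast)$ applied to the path $\bot$ gives a full path that rejects $c$. By Lemma 10 the output is $\mathcal S$, without repetition.

By $(\ast)$ with $x=c$, every path visited is an initial segment of a full path visited. The traversal therefore costs $O(1+n_sb_s)$ tests per full path visited, and it stores $O(1+n_sb_s)$ concepts. All full paths visited for $c$, except possibly the last, have end $c$. The candidates are distinct and number at most $\bar s$, so all traversals together make at most $\bar s+\bar s$ visits to full paths. Including the scan, the time is $O(t_s\bar s)$. $\square$

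For fixed $b_s,b_g\ge2$ this bound is asymptotically smaller than the one quoted above for Candidate Elimination. This compares worst-case bounds only: Candidate Elimination can still be faster on inputs whose boundary sets stay small.

## 8. Conclusion

For complete operators with bounded branching, the correctness and the complexity bounds of the Iterative Versionspace algorithm follow from two facts. Every consistent concept generalizes an entry of the stack, and no s-bound is used twice along a branch. The indices and the pruning pass of ITVS avoid some repeated tests, but the bounds do not depend on them. Under the same assumptions, all of $\mathcal S$ and $\mathcal G$ can be listed within the worst-case time and space bounds that [11] gives for finding one element of each.

## References

[1] D. Haussler, Quantifying inductive bias: AI learning algorithms and Valiant's learning framework, *Artif. Intell.* **36** (1988) 177–221.

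[2] H. Hirsh, Polynomial-time learning with version spaces, in: *Proceedings AAAI-92*, San Jose, CA (1992) 117–122.

[3] H. Hirsh, N. Mishra and L. Pitt, Version spaces and the consistency problem, *Artif. Intell.* **156** (2004) 115–138.

[4] D.J. Kavvadias and E.C. Stavropoulos, An efficient algorithm for the transversal hypergraph generation, *J. Graph Algorithms Appl.* **9** (2005) 239–264.

[5] E.L. Lawler and D.E. Wood, Branch-and-bound methods: a survey, *Oper. Res.* **14** (1966) 699–719.

[6] C. Mellish, The description identification problem, *Artif. Intell.* **52** (1991) 151–167.

[7] T.M. Mitchell, Generalization as search, *Artif. Intell.* **18** (1982) 203–226.

[8] K. Murakami and T. Uno, Efficient algorithms for dualizing large-scale hypergraphs, arXiv:1102.3813 (2011).

[9] R.C. Read and R.E. Tarjan, Bounds on backtrack algorithms for listing cycles, paths, and spanning trees, *Networks* **5** (1975) 237–252.

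[10] G. Sablon, Iterative versionspaces with an application in inductive logic programming, Ph.D. Thesis, Katholieke Universiteit Leuven (1995).

[11] G. Sablon, L. De Raedt and M. Bruynooghe, Iterative versionspaces, *Artif. Intell.* **69** (1994) 393–409.

[12] B.D. Smith and P.S. Rosenbloom, Incremental non-backtracking focusing: a polynomially bounded generalization algorithm for version spaces, in: *Proceedings AAAI-90*, Boston, MA (1990) 848–853.
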